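# What Spectrum Does Shampoo Learn from Few Gradients?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo variants fit a Kronecker product to a short gradient history, using a Bregman divergence with exponent $q$. Existing theory bounds the error of these fits but does not describe them once the error is large. We determine the spectrum they learn. For Gaussian gradients whose two factors have eigenvalues $i^{-a}$, the fitted spectrum is an explicit broken power law, up to constants independent of the width $n$ and the number $N\ge2$ of gradients. There is a phase transition at $q=1/a$: larger exponents underestimate the tail, and smaller positive exponents underestimate the leading eigenvalues. For fixed $N$, the fitted decay exponent is $(2a-1)/(2-q)$. For $0<q\le1$ we also determine the inverse-root gain along every population eigenvector. When $N=n^{o(1)}$, the leading gain is too large by the factor $n^{|qa-1|/(2-q)+o(1)}$, so lowering $q$ does not always help.

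## 1 Introduction

Variants of Shampoo (Gupta et al., 2018) can be derived by projecting the gradient second moment onto Kronecker products (Lin et al., 2026). Liu et al. (2026) place these projections in a trace-power Bregman family. Its members include Frobenius (F, $q=2$), von Neumann (VN, $q=1$), square root (SQ, $q=1/2$, the whitening objective of PSGD), and Kullback-Leibler (KL, $q=0$). With 40 gradients, they find that F and VN have much larger gain errors than SQ and KL.

Their finite-sample theory gives the variance of one factor when the other is known. A variance is informative when the fit is near the truth. For wide layers and short histories, the joint fit can be far from the truth, and we would like to know where it goes:

*Which spectrum does each divergence learn when there are too few gradients to learn the true one?*

We split this into three questions.

- **(Q1)** *What decay exponent is learned from a history of fixed length?*
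- **(Q2)** *How does the fitted spectrum approach the true one as the history grows?*
- **(Q3)** *Which directions does the resulting preconditioner amplify too much?*

Our answers are as follows.

- **(C1) A distribution-free exponent law.** If the usual Shampoo statistics decay with exponent $\beta$, the fit decays with exponent $\beta/(2-q)$. In the Gaussian model, this is the true exponent exactly when $q=1/a$.
- **(C2) The fitted spectrum at every history length.** We prove matching upper and lower bounds on individual eigenvalues. They follow one recursion above $q=1/a$ and a different one below it. At $q=2$, the decay is faster than every power.
- **(C3) Sharp inverse-root gains.** For $1/a<q\le1$, all population eigenvectors are over-amplified equally. For $0<q<1/a$, the excess is concentrated in leading directions, and a median over directions misses it.

**Table 1:** Short-history fits when the true factor eigenvalues are $i^{-a}$.

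| Property | $0<q<1/a$ | $q=1/a$ | $1/a<q<2$ | $q=2$ |
|---|---|---|---|---|
| Fitted decay | Too slow | Correct | Too fast | Superpolynomial |
| Underestimated eigenvalues | Leading | None, up to $n^{o(1)}$ | Tail | Tail |
| Slope changes at | Eigenvalues $n^{-a}N^{k/q}$ | – | Indices $N^k$ | Indices $N^k$ |

## 2 Background

**Notation.** Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. We write $\lesssim$ for inequality up to a constant, in the Loewner order for matrices, and $\asymp$ when both directions hold. For gradients $G_1,\dots,G_N$, set
$$T(Y)=\frac1N\sum_bG_bYG_b^\top,\qquad T^*(X)=\frac1N\sum_bG_b^\top XG_b .$$

**Trace-power fits.** The empirical stationarity equations of Liu et al. (2026) are
$$\widehat L=\frac{T(\widehat R^{q-1})}{\operatorname{Tr}\widehat R^q},\qquad \widehat R=\frac{T^*(\widehat L^{q-1})}{\operatorname{Tr}\widehat L^q}.\tag{1}$$
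We fix the reciprocal scaling by $\operatorname{Tr}\widehat L^q=\operatorname{Tr}\widehat R^q$. If $0<q<2$ and $T(I),T^*(I)\succ0$, there is exactly one positive-definite solution (Appendix B.1). For $q=2$, we take any positive-semidefinite pair whose product is closest to the empirical second moment in Frobenius norm. It also satisfies (1).

**Power-law model.** Let $a>1$, $n\ge4$, $N\ge2$, and
$$G_b=\Lambda^{1/2}Z_b\Lambda^{1/2},\qquad \Lambda=\operatorname{diag}(i^{-a})_{i=1}^n,\tag{2}$$
where the $Z_b$ are independent standard Gaussian $n\times n$ matrices. The second moment is $\Lambda\otimes\Lambda$. By orthogonal equivariance, taking the factors diagonal loses nothing.

Fix $\varepsilon\in(0,1)$. For each $n$ and $N$, our statements about (2) hold with probability at least $1-\varepsilon$, simultaneously for all stated indices and both factors. **Unless stated otherwise, constants depend only on $a,q,\varepsilon$.** Appendix A reviews earlier work.

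## 3 The Decay Exponent under a Fixed History

We begin with Q1, which needs neither Gaussian nor Kronecker structure.

**Proposition 1 (Exponent Law).** *Let $0<q<2$, and let $G_1,\dots,G_N\in\mathbb R^{m\times n}$ satisfy $T(I),T^*(I)\succ0$. Let $\beta>0$, $B\ge1$ and $r\le\min(m,n)$. Suppose the $i$-th eigenvalues of both matrices are at most $Bi^{-\beta}$ for all $i$, and at least $B^{-1}i^{-\beta}$ for $i\le r$. Then both fitted factors satisfy*
$$\frac{\lambda_i(\widehat L)}{\lambda_1(\widehat L)}\asymp i^{-\beta/(2-q)}\qquad\text{for }i\le\frac r{N+1},$$
*with constants depending only on $q,\beta,B,N$.*

The proof is in Appendix B.2. Under (2) with $N$ fixed, the hypothesis holds with $\beta=2a-1$ and $r=n/2$, by (13) below. The fitted exponent is therefore
$$\alpha_\infty:=\frac{2a-1}{2-q}=a+\frac{qa-1}{2-q}.$$

> **Takeaway.** Among the exponents $0<q<2$, only $q=1/a$ learns the true decay from a history of fixed length.

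## 4 The Fitted Spectrum at Every History Length

The constants in Proposition 1 depend on $N$. To answer Q2, we determine that dependence.

### 4.1 Two Spectral Cascades

Say that a function has *exponent* $\alpha$ on an interval if it is proportional to $x^{-\alpha}$ there. Define a continuous decreasing profile $\tau$ as follows, starting from $\alpha_0=a$.

**Supercritical case ($qa>1$).** Set $\tau(1)=1$. On $N^k\le x\le N^{k+1}$, give $\tau$ the exponent $\alpha_k$, where
$$\alpha_{k+1}=2a-1+(q-1)\alpha_k.\tag{3}$$

**Subcritical case ($qa<1$).** Set $\tau(n)=n^{-a}$. On the part of $(0,n]$ where $N^{k/q}\le n^a\tau(x)\le N^{(k+1)/q}$, give $\tau$ the exponent $\alpha_k$, where
$$\frac a{\alpha_{k+1}}=2-q-\frac{a-1}{\alpha_k}.\tag{4}$$

For $q<2$, both recursions converge geometrically to $\alpha_\infty$. We call $\theta(x):=x^a\tau(x)\le1$ the *underestimation factor*.

**Theorem 2 (Spectral Cascades).** *Under (2), let $0<q<2$ and $qa\ne1$. Then*
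$$\lambda_i(\widehat L)\asymp\lambda_i(\widehat R)\asymp\tau(i).$$
*This holds for all $i\le n$ if $q\le1$. If $q>1$, the upper bound holds for all $i\le n$ and the lower bound for $i\le n/4$.*

The proof is in Appendices B.4 and B.5.

**Interpretation.** Informally, direction $j$ of the opposite factor has weight $j^{-qa}$ in the estimate. When these weights are summable, a few directions dominate, and each supplies only $N$ vectors. Eigenvalue $i$ must then be built from directions beyond $i/N$. Their weights are themselves misestimated, so the error propagates through the indices $N,N^2,N^3,\dots$.

When the weights are not summable, the estimate relies on the tail directions. The opposite factor, fitted to the same data, whitens away the contribution of the leading rows in those directions. The error then propagates toward the top of the spectrum.

### 4.2 The Frobenius Endpoint

At $q=2$, recursion (3) gives $\alpha_k=a+k(2a-1)$, which diverges.

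**Theorem 3 (Frobenius Collapse).** *Under (2), let $q=2$ and $N\ge N_0(a,\varepsilon)$. For $i\le n/4$,*
$$\log\lambda_i(\widehat L)=-a\log i-(2a-1)\sum_{k\ge1}\max\Big\{0,\log\frac i{N^k}\Big\}+O\big((1+\log_Ni)^2\big).$$

The proof is in Appendix B.6. For a large fixed $N$, the eigenvalues thus decay as $\exp(-\Theta(\log^2i/\log N))$.

> **Takeaway.** As the history grows, the accurate part of the spectrum expands from the top when $q>1/a$, and from the bottom when $q<1/a$.

## 5 From Fitted Spectra to Preconditioning

For Q3, eigenvectors matter too. With $\widehat S=\widehat L\otimes\widehat R$, define the gain ratio
$$\mathcal G_{jk}=\frac{\|\widehat S^{-1/2}(e_j\otimes e_k)\|}{\|(\Lambda\otimes\Lambda)^{-1/2}(e_j\otimes e_k)\|}.\tag{5}$$
Then $\log_{10}\mathcal G_{jk}$ is the recovery error of Liu et al. (2026), with the population fit as reference.

**Theorem 4 (Inverse-Root Gains).** *Under (2):*

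1. *If $0<q<1/a$, then $\mathcal G_{jk}\asymp(\theta(j)\theta(k))^{-1/2}$ for all $j,k$.*
2. *If $1/a<q\le1$, then $\mathcal G_{jk}\asymp1/\theta(n)$ for all $j,k$.*
3. *If $1<q<2$, then $\mathcal G_{jk}\gtrsim1/\theta(n)$ for more than half of the pairs $(j,k)$.*
4. *If $q=1/a$ and $\eta>0$, then all $\mathcal G_{jk}$ and all $i^a\lambda_i(\widehat L)$ lie between $n^{-\eta}$ and $n^\eta$, up to constants that also depend on $\eta$.*

The proof is in Appendices B.4, B.5 and B.7.

**Gain error is not monotone in $q$.** Since $\sum_k|\alpha_k-\alpha_\infty|<\infty$, the profile is within a factor $N^{O(1)}$ of a pure power. Hence, for $N=n^{o(1)}$ and fixed $0<q\le1$,
$$\mathcal G_{11}=n^{\frac{|qa-1|}{2-q}+o(1)}\quad\text{in probability}.\tag{6}$$
The exponent vanishes at $q=1/a$ and increases on both sides. For $a=1.8$, the decay in Liu et al.'s effective-rank illustration, it is $1/15$ for SQ and $4/5$ for VN. For $1<a<5/4$, SQ has the larger exponent.

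**KL is a singular endpoint.** The exponent in (6) tends to $1/2$ as $q\downarrow0$. At $q=0$, however, both factors have relative operator-norm error $O(\log n/\sqrt N)$ once $N\ge C\log^2n$ (Franks et al., 2026). With that many gradients, KL has bounded gain ratios, while every fixed $q\in(0,1/a)$ has a polynomially large one.

**Medians can hide the error.** In the subcritical case, $\theta(j)\asymp1$ for $j\ge n/4$. The median recovery error therefore stays bounded even while $\mathcal G_{11}$ diverges.

**Scope and limitations.** Theorems 2–4 concern square Gaussian gradients with equal factor exponents. We study exact equal-weight fits without damping, and do not analyze the online EMA scheme. The constants are not optimized, so the results describe scaling rather than numerical values at a given width.

> **Takeaway.** For $0<q\le1$, the leading gain is governed by the mismatch $|qa-1|$. It should be measured alongside the median over directions.

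## 6 Conclusion

A Kronecker fit from few gradients has a predictable spectrum even when it is far from the truth. The divergence and the population decay determine it through two recursions that meet at $q=1/a$. These recursions also give the inverse-root gains, and show that a smaller positive exponent can produce a worse preconditioner along the leading directions.

## A Related Work

**Kronecker estimation.** For $q=0$, Franks et al. (2026) prove nearly optimal error bounds, and He and Cheng (2026) improve the sample threshold for tensors. For $q=1$, McCormack and Hoff (2025) quantify asymptotic inefficiency and give conditions for high-dimensional consistency. For Frobenius fitting, Tsiligkaridis and Hero (2013) bound absolute errors, and Morwani et al. (2025) relate the fit to Shampoo. Liu et al. (2026) compare the family with one factor known. To our knowledge, none of these works, or any other, determines the fitted spectrum when the relative error diverges.

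**One gradient.** For $N=1$, a singular value decomposition solves (1), with $\widehat L\propto(GG^\top)^{1/(2-q)}$. Computations of this kind connect Shampoo to orthogonalization (Bernstein and Newhouse, 2024; Eschenhagen et al., 2026). Several gradients generally have no common singular basis.

**Contraction.** Our uniqueness argument is the classical one of Thompson (1963). After a change of variables, (1) is the fixed-point equation for the doubly minimized Petz Rényi mutual information of order $1/q$. Burri (2025) proves a contraction for it when $1/2\le q<1$. We use the same principle to close our estimates, through inequalities $\kappa\lesssim\kappa^c$ with $c<1$.

## B Proofs

Every statement has a counterpart with left and right exchanged. We impose all random events on both sides.

### B.1 Deterministic Inequalities

For $0<q<2$ and $\nu>0$, consider
$$\nu L=T(R^{q-1}),\qquad \nu R=T^*(L^{q-1}).\tag{7}$$
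If two pairs agree within a factor $\kappa$ in the Loewner order, the Löwner–Heinz inequality shows that their right-hand sides agree within $\kappa^{|q-1|}$. This is a contraction in the complete Thompson metric, so (7) has a unique positive-definite solution. Taking traces against $L^{q-1}$ and $R^{q-1}$ gives $\operatorname{Tr}L^q=\operatorname{Tr}R^q$.

Since $(q-1)^2\ne1$, any solution of (1) solves (7) after its two factors are rescaled. Substitution then identifies the unique fit:
$$(\widehat L,\widehat R)=(\nu/\operatorname{Tr}L^q)^{1/2}(L,R).\tag{8}$$

**Lemma 5.** *(a) If $q\le1$ and $t=1-q$, then for every $\omega>0$,*
$$L\preceq\frac2{q\nu}T\big((R+\omega I)^{-t}\big)+N^{1/q}\omega I.$$
*(b) If $q>1$, $s=q-1$ and $\nu=1$, then for every $i$ and $b$,*
$$\lambda_i(L)\le\lambda_{\lceil i/2\rceil}(T(I))\,\lambda_{\lfloor i/(2N)\rfloor+1}(R)^s,\qquad L\succeq(G_bG_b^\top/N)^{1/(2-q)}.$$

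*Proof.* (a) Absorb $\nu$ into the gradients. Let $H_b=L^{-t/2}G_bR^{-t/2}$, so that $N^{-1}\sum_bH_b^\top H_b=R^q$. Let $Q$ be the spectral projection of $R$ for $(0,\omega]$. Then $\|H_bQ\|^2\le N\omega^q$, and Young's inequality gives
$$T(R^{-t}Q)\preceq N\omega^qL^t\preceq qN^{1/q}\omega I+tL.$$
Also $R^{-t}(I-Q)\preceq2(R+\omega I)^{-t}$. Insert both bounds into $L=T(R^{-t})$ and subtract $tL$.

(b) Let $k=\lfloor i/(2N)\rfloor$. The matrix $R^s$ is at most $\lambda_{k+1}(R)^sI$ plus a positive matrix of rank at most $k$. The map $T$ multiplies rank by at most $N$, so Weyl's inequality gives the first bound.

For the second, set $L_0=(G_bG_b^\top/N)^{1/(1-s)}$ and $R_0=(G_b^\top G_b/N)^{1/(1-s)}$. Then $L_0=G_bR_0^sG_b^\top/N\preceq T(R_0^s)$, and symmetrically. The least $\kappa$ with $L_0\preceq\kappa L$ and $R_0\preceq\kappa R$ therefore satisfies $\kappa\le\kappa^s$, so $\kappa\le1$. ∎

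### B.2 Proof of Proposition 1

Take $\nu=1$ and $\gamma=\beta/(2-q)$. It suffices to show $\lambda_i(L)\asymp i^{-\gamma}$.

Suppose $q\le1$. Lemma 5(a) gives $\lambda_i(L)\lesssim\omega^{-t}i^{-\beta}+\omega$, and $\omega=i^{-\gamma}$ gives the upper bound. If $\Pi$ projects onto the leading $i-1$ eigenvectors of $R$, then $R^{-t}\succeq\lambda_i(R)^{-t}(I-\Pi)$. Hence
$$\lambda_i(L)\ge\lambda_i(R)^{-t}\lambda_{i+N(i-1)}(T(I))\gtrsim i^{t\gamma-\beta}=i^{-\gamma}.$$

Suppose $q>1$. Let $\kappa$ be the maximum of $i^\gamma\lambda_i$ over all indices and both factors. Lemma 5(b) gives $\kappa\lesssim\kappa^s$, so $\kappa\lesssim1$. By Weyl's inequality, for each $i$ some $b$ has $\sigma_i(G_b)^2\ge\lambda_{N(i-1)+1}(T(I))$. The second part of Lemma 5(b) now gives the lower bound. ∎

### B.3 Gaussian Estimates

For a standard Gaussian $p\times r$ matrix $\Gamma$, we use the following facts.

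- $\Pr(\|\Gamma\|>\sqrt p+\sqrt r+u)\le e^{-u^2/2}$, and $\mathbb E\sigma_r(\Gamma)\ge\sqrt p-\sqrt r$ if $r\le p$ (Davidson and Szarek, 2001).
- If $r\le2p/3$ and $u\le1/9$, then $\Pr(\sigma_r(\Gamma)\le u\sqrt p)\le(9u)^{p/3}$. This follows from Halko et al. (2011, Proposition A.3), or from a chi-square bound when $r=1$.

With suitable constants, these tails have an arbitrarily small sum over all dimensions. Our union bounds therefore cost no logarithms.

Let $P_k$ project onto the first $k$ coordinates, and let $P_{\ge k}=I-P_{k-1}$. Put
$$V(x)=[Z_1^\top x,\dots,Z_N^\top x],\qquad\Psi(W)=\frac1N\sum_bZ_bWZ_b^\top .$$
The map $x\mapsto P_kV(P_jx)$ is an $Nk\times j$ Gaussian matrix. Thus, for all $j,k,x$,
$$\|P_kV(P_jx)\|_F^2\lesssim(Nk+j)\|x\|^2.\tag{9}$$
Split the coordinates beyond $Nk/2$ into dyadic blocks and apply (9) to each. Since $a>1$, Cauchy–Schwarz gives
$$\|P_kV(x)\|_F^2\lesssim Nk\big(\|x\|^2+\pi_k(x)\big),\qquad\pi_k(x):=\sum_{j>Nk/2}\Big(\frac{2j}{Nk}\Big)^ax_j^2.\tag{10}$$

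Let $D=\operatorname{diag}(d_1\ge\dots\ge d_n\ge0)$, and write $D=\sum_k(d_k-d_{k+1})P_k$ with $d_{n+1}=0$. Then (9) yields
$$\|P_j\Psi(D)P_j\|\lesssim\operatorname{Tr}D+\frac{jd_1}N,\qquad \|P_{\ge i}\Lambda^{1/2}\Psi(D)\Lambda^{1/2}P_{\ge i}\|\lesssim i^{-a}\Big(\operatorname{Tr}D+\frac{id_1}N\Big).\tag{11}$$
The second bound follows from the first by summing the norms of the dyadic diagonal blocks.

Let $D^{[m]}=\operatorname{diag}(\min\{d_k,d_{m+1}\})$. The matrix $\Psi(D-D^{[m]})$ has rank at most $Nm$. So if $Nm\le i/2$,
$$\lambda_i\big(\Lambda^{1/2}\Psi(D)\Lambda^{1/2}\big)\lesssim i^{-a}\Big(\operatorname{Tr}D^{[m]}+\frac{id_{m+1}}N\Big).\tag{12}$$

Finally, with $g(x):=x^{-a}\max\{1,x/N\}^{1-a}$,
$$\lambda_i(T(I))\lesssim g(i)\quad(i\le n),\qquad\sigma_i(G_1)^2\gtrsim i^{1-2a}\quad(i\le n/2).\tag{13}$$
The first bound is (12) with $D=\Lambda$ and $m=\lfloor i/(2N)\rfloor$. The second holds because the upper-left $2i\times i$ corner of $Z_1$ has smallest singular value $\gtrsim\sqrt i$.

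### B.4 Proof of Theorems 2 and 4 for $q\le1$, $qa\ne1$

Put $t=1-q$ and $\delta=|qa-1|$. Define $\nu$ and two changes of scale:

- **Supercritical:** $\nu=1$, $\ J(x)=x/N$, $\ \phi(x)=\max\{1,x/N\}$.
- **Subcritical:** $\nu=n^{1-qa}$, $\ \tau(J(x))=N^{1/q}\tau(x)$, $\ \tau(\phi(x))=\max\{N^{-1/q}\tau(x),\tau(n)\}$.

In both cases let $w(x)=\nu^{-1}x^{-a}\tau(x)^{-t}$ and $h(x)=xw(x)$.

**Properties of the profile.** In the supercritical case, (3) is affine with slope $-t$, so every $\alpha_k$ lies in $[a,a+\delta]$. Thus $\theta$ is nonincreasing, and the exponents $a-t\alpha_k$ of $w$ lie in $[1+q\delta,a]$.

In the subcritical case, (4) is affine in $1/\alpha_k$ with slope in $(-1,0)$. So every $\alpha_k$ lies between $\alpha_1=a^2/(a+\delta)\ge a-\delta$ and $a$. Thus $\theta$ is nondecreasing, and the exponents of $w$ lie in $[qa,1-q\delta]$.

In particular, along dyadic scales $h$ decreases geometrically in the first case and increases geometrically in the second. For $1\le x\le n$,
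$$\theta(x)=h(\phi(x)),\qquad J(x)\le x/N,\qquad x\,w(\max\{1,J(x)\})\le N\theta(x).\tag{14}$$
In the supercritical case, the first identity restates (3), and the other two follow at once.

In the subcritical case, we claim $\theta(J(x))=h(x)$. Both sides equal 1 at $x=n$. On the $k$-th piece, their logarithmic slopes are $(a-\alpha_{k+1})\alpha_k/\alpha_{k+1}$ and $1-a+t\alpha_k$, which agree by (4). Since $\theta=1$ on $[J(n),n]$, this proves the first identity. The second relation holds because $\tau^q$ has exponents below 1. For the third, $w\theta=\tau^q/\nu$ gives $xw(J(x))=N\theta(x)$, and $w$ is decreasing.

**Test subspaces.** Let $m_j=\lfloor J(j)/4\rfloor$, so $Nm_j\le j/4$. Define
$$E_j^L=\{x=P_jx:\ P_{m_j}Z_b^\top x=0\ \ \forall b\},\qquad E_j^R=\{v=P_jv:\ P_{m_j}Z_bv=0\ \ \forall b\},$$
with projections $\Pi_j^L,\Pi_j^R$. Let $\mathcal Z$ be the $n\times nN$ matrix with columns $Z_b^\top e_j$, ordered first by $j$, so that $V(x)=\mathcal Z(x\otimes I_N)$. We impose three more events, for all $K\le n$.

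- **(E1)** The upper-left $K\times\lfloor K/2\rfloor$ corner of $\mathcal Z$ has smallest singular value $\gtrsim\sqrt K$.
- **(E2)** $\|\Pi_K^RV(x)\|_F^2\gtrsim NK\|x\|^2$ for $x$ supported on $m_K<j\le NK/2$.
- **(E3)** $\|\Pi_K^Le_j\|\gtrsim1$ for $j\le K$.

Event (E1) follows from Appendix B.3. For (E2), condition on the first $m_K$ rows of all the $Z_b$, which determine $\Pi_K^R$. The map is then a standard Gaussian matrix with at least $3NK/4$ rows and at most $NK/2$ columns. For (E3), $E_K^L$ is a uniform subspace of $\mathbb R^K$ of dimension at least $3K/4$, so chi-square tails suffice.

Let $(L,R)$ solve (7), and put
$$M_L=\Lambda^{-1/2}L\Lambda^{-1/2},\qquad W_L=\nu^{-1}\Lambda^{1/2}L^{-t}\Lambda^{1/2}.$$
Then $M_L=\Psi(W_R)$. Let $\kappa\ge1$ be the least number such that, on both sides and for all $j$,
$$x^\top M_Lx\le\kappa\,\theta(j)\|x\|^2\qquad(x\in E_j^L).\tag{15}$$
Steps 1–4 show that $\kappa\lesssim\kappa^{t^2}$.

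**Step 1: a lower bound on the weights.** For a unit vector $x\in E_j^L$, put $z=\Lambda^{-1/2}x$. Hölder's inequality gives
$$x^\top W_L^{-1}x=\nu z^\top L^tz\le\nu(z^\top Lz)^t\|z\|^{2q}\le\nu(\kappa\theta(j))^tj^{aq}=\kappa^t/w(j).$$
Thus $\kappa^tW_L\succeq w(j)\Pi_j^L$, and likewise on the right.

**Step 2: a lower bound on $M_L$.** We claim that for real $y\in[1,n]$ and integers $1\le k\le y$,
$$\kappa^tM_L+\tau(y)\Lambda^{-1}\gtrsim\min\{\theta(k),\theta(y)\}\,P_{\ge k},\tag{16}$$
and that the second term on the left can be omitted when $y=n$.

Fix $x$, and set $\mathcal E=\kappa^tx^\top M_Lx$ and $X=x\otimes I_N$. By Step 1,
$$\|\Pi_K^RV(x)\|_F^2\le NK\mathcal E/h(K).$$
By the definition of $E_K^R$, we can write $\Pi_K^RV(x)=P_K\mathcal Z(X-Y_K)$ with $Y_K$ supported on its first $Nm_K$ rows.

If $K\le K'\le2K$, then $Y_{K'}-Y_K$ is supported on its first $\lfloor K/2\rfloor$ rows, and
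$$P_K\mathcal Z(Y_{K'}-Y_K)=\Pi_K^RV(x)-P_K\Pi_{K'}^RV(x).$$
So (E1) gives $\|Y_{K'}-Y_K\|_F^2\lesssim N\mathcal E/h(K)$. Summing a geometric series along dyadic scales, we get for arbitrary $K,K'$
$$\|Y_{K'}-Y_K\|_F^2\lesssim N\mathcal E/\min\{h(K),h(K')\}.\tag{17}$$

Next we compare $Y_K$ with $X$. Split $x=x'+x''+x'''$ over the ranges $j\le m_K$, $m_K<j\le NK/2$ and $j>NK/2$. Put $\Delta=\mathcal E/h(K)+\pi_K(x)$. Clearly $\|x'''\|^2\le\Delta$. Since $\Pi_K^RV(x')=0$, (E2) and (10) give $\|x''\|^2\lesssim\Delta$. Applying (E1) and (10) to
$$P_K\mathcal Z(x'\otimes I_N-Y_K)=\Pi_K^RV(x)-P_KV(x''+x''')$$
gives $\|x'\otimes I_N-Y_K\|_F^2\lesssim N\Delta$. Hence $\|X-Y_K\|_F^2\lesssim N\Delta$. Together with (17),
$$\sum_{j>m_{K'}}x_j^2\le\frac1N\|X-Y_{K'}\|_F^2\lesssim\frac{\mathcal E}{\min\{h(K),h(K')\}}+\pi_K(x).$$

In the supercritical case take $K=\lceil2y/N\rceil$ and $K'=1$. In the subcritical case take $K=\lceil\phi(y)\rceil$ and $K'=\lfloor\phi(k)\rfloor$, noting that $\phi(y)\ge y$ and $J(K')\le k$. In both cases $m_{K'}<k$ and $NK/2\ge y$, and (14) gives
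$$\min\{h(K),h(K')\}\asymp\min\{\theta(k),\theta(y)\}.$$
Finally, $\pi_K(x)\le y^{-a}x^\top\Lambda^{-1}x$, and $\pi_K(x)=0$ if $y=n$. This proves (16).

**Step 3: an upper bound on inverse powers.** Let $\mathcal T=\operatorname{diag}(\tau(j))$ and $\rho_0=\max_k(1-a/\alpha_k)$. This is $0$ in the subcritical case and $\delta/(a+\delta)<q$ in the supercritical case. Fix $\rho\in(\rho_0,q)$. We claim
$$\kappa^tL+uI\gtrsim u^\rho(\mathcal T+uI)^{1-\rho}\qquad(u>0).\tag{18}$$

First let $u=\tau(y)$ with $1\le y\le n$. For $k\le y$ we have $\min\{1,\theta(y)/\theta(k)\}\ge(u/\tau(k))^{\rho_0}$. Conjugating (16) by $\Lambda^{1/2}$ therefore gives
$$\kappa^tL+uI\gtrsim u^{\rho_0}\tau(k)^{1-\rho_0}(P_{2k-1}-P_{k-1}).$$
Sum over dyadic $k\le y$ with weights $(u/\tau(k))^{\rho-\rho_0}$, whose total is bounded. This produces the right side of (18) on the coordinates $j\le y$. The other coordinates have $\tau(j)\le u$, and are covered by adding the inequality $\kappa^tL+uI\succeq uI$. That inequality also handles $u>\tau(1)$. For $u<\tau(n)$, use the case $y=n$ with the term $uI$ omitted.

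For $0<t<1$, we have $A^{-t}=c_t\int_0^\infty v^{-t}(A+vI)^{-1}dv$. By (18),
$$(\kappa^tL+\omega I)^{-t}\lesssim\int_0^\infty v^{-t-\rho}\big(\mathcal T+(\omega+v)I\big)^{\rho-1}dv\asymp(\mathcal T+\omega I)^{-t}.$$
The integral converges because $t>0$ and $t+\rho<1$. Since $\kappa\ge1$,
$$(L+\omega I)^{-t}\lesssim\kappa^{t^2}(\mathcal T+\omega I)^{-t}.\tag{19}$$
For $t=0$, (19) is trivial.

**Step 4: closing the estimate.** Fix $j$ and take $\omega=N^{-1/q}\tau(j)$. Lemma 5(a), with (19) for $R$, gives
$$M_L\lesssim\kappa^{t^2}\Psi(D)+\tau(j)\Lambda^{-1},\qquad d_k=w(k)\Big(\frac{\tau(k)}{\tau(k)+\omega}\Big)^t.\tag{20}$$
The $d_k$ are decreasing, and we claim
$$\operatorname{Tr}D^{[m_j]}+jd_{m_j+1}/N\lesssim\theta(j).\tag{21}$$
The second term is bounded by (14), since $m_j+1\asymp\max\{1,J(j)\}$.

For the trace, in the supercritical case the exponents of $w$ are at least $1+q\delta$, so $\operatorname{Tr}D^{[m_j]}\lesssim h(m_j+1)\asymp\theta(j)$. In the subcritical case, the terms $k\le\phi(j)$ sum to $O(h(\phi(j)))$. If there are further terms, then $\omega=\tau(\phi(j))$, and they satisfy $d_k\le w(\phi(j))(\phi(j)/k)^a$. So they also sum to $O(h(\phi(j)))=O(\theta(j))$.

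For $x\in E_j^L$, we have $x^\top\Psi(D)x=x^\top\Psi(D^{[m_j]})x$ and $x^\top\Lambda^{-1}x\le j^a\|x\|^2$. Thus (11), (20) and (21) give $x^\top M_Lx\lesssim\kappa^{t^2}\theta(j)\|x\|^2$. Hence $\kappa\lesssim\kappa^{t^2}$, and so $\kappa\lesssim1$.

**Step 5: eigenvalues and gains.** Equations (12), (20) and (21) give $\lambda_j(L)\lesssim\tau(j)$. Equation (18) gives $\lambda_j(L)\ge cu^\rho\tau(j)^{1-\rho}-u$ for a constant $c>0$. Taking $u$ to be a small multiple of $\tau(j)$ gives $\lambda_j(L)\gtrsim\tau(j)$. Therefore $\operatorname{Tr}L^q\asymp\sum_j\tau(j)^q\asymp\nu$, and (8) proves Theorem 2 for $q\le1$.

It also follows that $\mathcal G_{jk}^2\asymp(M_L^{-1})_{jj}(M_R^{-1})_{kk}$. By (16) with $y=n$,
$$(M_L^{-1})_{jj}\lesssim1/\min\{\theta(j),\theta(n)\}.$$
Conversely, let $K\in\{j,n\}$ and $x=\Pi_K^Le_j$, so that $x_j=\|x\|^2$. Cauchy–Schwarz, (15) and (E3) give
$$(M_L^{-1})_{jj}\ge\frac{x_j^2}{x^\top M_Lx}\gtrsim\frac1{\theta(K)}.$$
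This proves parts 1 and 2 of Theorem 4. ∎

### B.5 Proof of Theorems 2 and 4 for $1<q<2$

Take $\nu=1$, $s=q-1$ and $\phi(x)=\max\{1,x/N\}$. Recursion (3) says that
$$\tau(x)=g(x)\,\tau(\phi(x))^s.\tag{22}$$
The exponents of $\tau$ lie in $[a,\alpha_\infty]$, so changing its argument by a bounded factor changes its value by a bounded factor.

**Upper bound.** Let $\kappa$ be the maximum of $\lambda_i/\tau(i)$ over all indices and both factors. Lemma 5(b), (13) and (22) give $\kappa\lesssim\kappa^s$, so $\kappa\lesssim1$.

**Lower bound.** Call a $k$-dimensional subspace $E$ *$A$-localized* if $v^\top\Lambda v\ge A^{-1}k^{-a}\|v\|^2$ on $E$. Write $\Pi_E$ for its projection. The next lemma is uniform in $E$, so $E$ may depend on the data.

**Lemma 6.** *There is $A_0(a,\varepsilon)\ge1$ such that, for $A\ge A_0$ and $N\ge N_0(a,\varepsilon,A)$, the following holds with probability at least $1-\varepsilon$. For every $i\le n/4$ and every $A$-localized $E$ of dimension $k=\lceil8i/N\rceil$, there is an $A_0$-localized $E'$ of dimension $i$ with*
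$$T(\Pi_E)\gtrsim A^{-1}g(i)\,\Pi_{E'}.$$

*Proof.* Assume $N\ge\max\{8,A\}$, so that $k\le i$. Let $\mathcal U$ be the set of $n\times k$ matrices with $U^\top U=I$ and $U^\top\Lambda^{-1}U\preceq Ak^aI$. Put $\Gamma_U=[Z_1U,\dots,Z_NU]$. An orthonormal basis $U$ of $\Lambda^{1/2}E$ belongs to $\mathcal U$, and $\Lambda^{-1/2}UU^\top\Lambda^{-1/2}\preceq Ak^a\Pi_E$. Thus
$$T(\Pi_E)\succeq(ANk^a)^{-1}\Lambda^{1/2}\Gamma_U\Gamma_U^\top\Lambda^{1/2}.\tag{23}$$

By (10), applied column by column, every $n\times k$ matrix $U$ satisfies
$$\|P_j\Gamma_U\|_F^2\lesssim Nj\big(\|U\|_F^2+(Nj)^{-a}\|\Lambda^{-1/2}U\|_F^2\big).\tag{24}$$
For $U\in\mathcal U$ and $j\ge i$, the second term in parentheses is at most $AN^{-a}k\le k$. Summing over dyadic blocks gives $\|(I-P_i)\Lambda^{1/2}\Gamma_U\|_F^2\lesssim Nk\,i^{1-a}$. Therefore, with a constant independent of $A$,
$$\sigma_{2i}(\Lambda^{1/2}\Gamma_U)^2\lesssim Nk\,i^{-a}.\tag{25}$$

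Let $f(U)$ be the Frobenius distance from $P_{4i}\Gamma_U$ to the matrices of rank at most $3i$. For fixed $U\in\mathcal U$, this is a 1-Lipschitz function of a standard Gaussian $4i\times Nk$ matrix. Its mean is at least $\sqrt i(\sqrt{Nk}-\sqrt{4i})\ge0.29\sqrt{iNk}$. Gaussian concentration gives $f(U)\ge\frac15\sqrt{iNk}$ except with probability $e^{-ciNk}$.

Every $U\in\mathcal U$ has $\|(I-P_{Bk})U\|_F^2\le AB^{-a}k$ for integers $B\ge1$. A volume bound in the first $Bk$ rows therefore gives, for any $\eta>0$, an $\eta\sqrt k$-net of $\mathcal U$ in Frobenius norm of size $e^{C_{A,\eta}k^2}$. Since $k\le i$, for large $N$ the lower bound on $f$ holds on these nets for all $i$ at once.

By (24), moving to a nearest net point changes $f$ by $O\big(\sqrt{iNk(\eta^2+AN^{-a})}\big)$. For small $\eta$ and large $N$, we obtain $f\ge\frac1{10}\sqrt{iNk}$ on all of $\mathcal U$. Hence
$$\sigma_{3i+1}(P_{4i}\Gamma_U)^2\ge Nk/100.\tag{26}$$

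By (25) and (26), there is an $i$-dimensional space of vectors $z$ on which both
$$\|\Lambda^{1/2}\Gamma_Uz\|^2\lesssim Nk\,i^{-a}\|z\|^2\quad\text{and}\quad\|P_{4i}\Gamma_Uz\|^2\gtrsim Nk\|z\|^2.$$
Let $E'$ be its image under $\Lambda^{1/2}\Gamma_U$. For $v=\Lambda^{1/2}\Gamma_Uz$ in $E'$, we have $\|v\|^2\asymp Nk\,i^{-a}\|z\|^2$ and $v^\top\Lambda v\gtrsim Nk\,i^{-2a}\|z\|^2$. So $E'$ is $A_0$-localized with $A_0$ independent of $A$. Finally, (23) gives $T(\Pi_E)\gtrsim A^{-1}k^{1-a}i^{-a}\Pi_{E'}$, and $k\asymp\phi(i)$. ∎

Take $A=A_0$ and first suppose $N\ge N_0$. Let $u_i$ be the largest $u$ such that each of $L$ and $R$ dominates $u$ times the projection onto some $A$-localized $i$-dimensional subspace. Such subspaces form a compact set containing the range of $P_i$, so $u_i$ exists and is positive.

If $R\succeq u\Pi_E$, then $R^s\succeq u^s\Pi_E$ by Löwner–Heinz. Lemma 6 therefore gives
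$$u_i\gtrsim g(i)\,u_{\lceil8i/N\rceil}^s\qquad(i\le n/4).\tag{27}$$
By (22), $\kappa'=\max_{i\le n/4}\tau(i)/u_i$ satisfies $\kappa'\lesssim(\kappa')^s$. Thus $\lambda_i(L)\ge u_i\gtrsim\tau(i)$.

If $N<N_0$, then $\tau(i)\asymp i^{-\alpha_\infty}$, and the lower bound follows from Lemma 5(b) and (13). In either case $\operatorname{Tr}L^q\asymp1$, so (8) completes Theorem 2.

**Gains.** Let $k=\lfloor n/(16N)\rfloor$, so $k+1\asymp\phi(n)$. Up to a positive matrix of rank at most $2Nk\le n/8$, the matrix $M_L=\Lambda^{-1/2}L\Lambda^{-1/2}$ is bounded by $\lambda_{k+1}(R)^s\Psi(\Lambda^{[k]})$. By (11) and (22), the latter has norm $O(\theta(n))$.

Hence $M_L^{-1}\gtrsim\Pi/\theta(n)$ for a projection $\Pi$ of corank at most $n/8$. At least $3n/4$ of its diagonal entries are at least $1/2$. Using both factors proves part 3 of Theorem 4 for at least $9n^2/16$ pairs. ∎

### B.6 Proof of Theorem 3

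Let $\mu=\|\widehat L\|_F^2=\|\widehat R\|_F^2$, so that $\mu\widehat L=T(\widehat R)$ and $\mu\widehat R=T^*(\widehat L)$. By optimality, $\mu$ is the maximum of $\operatorname{Tr}(XT(Y))$ over positive-semidefinite $X,Y$ of unit Frobenius norm. So $\mu\ge N^{-1}\sum_b(Z_b)_{11}^2\gtrsim1$. Taking operator norms gives $\mu^2\le\|T(I)\|\|T^*(I)\|\lesssim1$.

It follows that $\widehat L\lesssim T(I)$. By (13), $\operatorname{Tr}\widehat L\lesssim1$, and hence $\lambda_1(\widehat L)\asymp1$. For a leading unit eigenvector $v$ and any $k$, (11) gives
$$1\lesssim\|\widehat L^{1/2}v\|\lesssim\|P_kv\|+k^{(1-a)/2}.$$
Taking $k$ to be a large constant shows that the span of $v$ is $A$-localized for some $A=A(a,\varepsilon)\ge A_0$. Define $u_i$ as in Appendix B.5, using $\widehat L,\widehat R$ and this $A$. Then $u_1\gtrsim1$.

Since $\mu\asymp1$, the proofs of the first bound in Lemma 5(b) and of (27) apply with $s=1$:
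$$\lambda_i(\widehat L)\lesssim g(i)\,\lambda_{\lfloor i/(2N)\rfloor+1}(\widehat R),\qquad u_i\gtrsim g(i)\,u_{\lceil8i/N\rceil}.$$
Both new indices are within a factor 9 of $\phi(i)$. For $N\ge256$ they are at most $\max\{1,i/\sqrt N\}$, so each recursion reaches index 1 within $2(1+\log_Ni)$ steps.

On $[1,i]$, the exponents of $\tau$ are $O(1+\log_Ni)$. Comparing with (22), each step changes the logarithmic error by $O(1+\log_Ni)$. Thus $\log\lambda_i(\widehat L)=\log\tau(i)+O((1+\log_Ni)^2)$, which is the stated formula. ∎

### B.7 The Critical Exponent

Let $qa=1$ and $t=1-q$. Compare (7), with $\nu=1$, for the exponents $a$ and $a'=a+\eta$, using the same $Z_b$. The matrices $\Lambda$ and $\Lambda'$ agree within the factor $n^\eta$.

In the notation of Appendix B.4, $W_L=\Lambda\,\#_t\,M_L^{-1}$, where
$$X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}.$$
This weighted geometric mean is monotone in both arguments and homogeneous of degrees $1-t$ and $t$ (Kubo and Ando, 1980).

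Let $\kappa$ be the least factor within which $M$ and $M'$ agree on both sides. Since $M_L=\Psi(W_R)$, we obtain $\kappa\le n^{q\eta}\kappa^t$, and so $\kappa\le n^\eta$.

The exponent $a'$ is supercritical, with $n^{-\eta}\le\theta'\le1$. Apply Appendix B.4 to it and transfer the bounds, using that $\lambda_i(\Lambda^{1/2}M\Lambda^{1/2})$ is monotone in both $\Lambda$ and $M$. Up to constants depending on $\eta$, the quantities $i^a\lambda_i(L)$, $(M_L^{-1})_{jj}$ and $\operatorname{Tr}L^q$ all lie between $n^{-O(\eta)}$ and $n^{O(\eta)}$. Equation (8) and a rescaling of $\eta$ prove part 4 of Theorem 4. ∎
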